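# A Short Proof of Nolan's Limit Theorem for the Deepest Point in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every one-dimensional projection of a distribution has its median at 0, and that the projected densities are positive and jointly continuous there. Nolan showed that the sample point of greatest half-space depth is then $\sqrt n$ consistent, and she identified its limit law in dimensions one and two. We give a short proof of these results under the same assumptions. The limit law is obtained by trapping the estimator in a small polygon, using the monotonicity of finitely many one-dimensional empirical distribution functions. No preliminary consistency or rate result is needed, and no argmax theorem. The only input from empirical process theory is the central limit theorem for half spaces.

Keywords and phrases: half-space depth; Tukey median; empirical process; best uniform approximation; strong uniqueness.

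## 1 INTRODUCTION

A point lies deep in a distribution if every closed half space containing it has large probability. Hodges (1955) used this idea to construct a bivariate sign test, and Tukey (1975) proposed it as a way of ordering multivariate data. A deepest point of the sample, now often called a Tukey median, is a robust estimator of location (Donoho and Gasko, 1992). In voting theory the same points are the min-max majority proposals (Caplin and Nalebuff, 1988).

Nolan (1999) found the limit distribution of this estimator in the plane. She assumed that each projection $u'X$ has median 0, with a density $p_u$ that is positive and jointly continuous there. Her proof establishes consistency, improves it to a rate, restricts the depth to a shrinking ball, and applies a continuous mapping theorem for the location of a maximum. Its longest part shows that the limiting maximizer is unique. Bai and He (1999) treat higher dimensions and regression depth under their own regularity conditions, and Massé (2002) extends Nolan's method to distributions without symmetry. For normal samples, Minsker and Shen (2024) combine localization with a strong approximation to bound the diameter of the set of deepest points.

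This paper gives a more direct proof of Nolan's theorem: under her assumptions, in dimensions one and two, $\sqrt n$ times the sample deepest point converges in law to

$$\arg\sup_t\ \inf_u\ [Z(u)-u't\,p_u(0)],$$

where $Z$ is a Gaussian process on the unit sphere. The proof rests on two observations. The directions $u$ that attain the infimum at the optimal $t$ surround the origin, and each of them gives a one-sided bound on the estimator. Section 2 states the results, Section 3 relates the argument to earlier work, and Section 4 contains the proofs.

## 2 RESULTS

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$, and let $P_n$ be their empirical measure. Write $\mathbb S$ for the unit sphere of $\mathbb R^d$. For $u\in\mathbb S$ and $a\in\mathbb R$ put

$$H(u,a)=\{x: u'x\ge a\},\qquad F(u,a)=P(H(u,a)),\qquad F_n(u,a)=P_n(H(u,a)).$$

Both $F$ and $F_n$ are nonincreasing in $a$.

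**1 DEFINITION.** The depth and the sample depth of $t\in\mathbb R^d$ are

$$D(t)=\inf_{u\in\mathbb S}F(u,u't),\qquad D_n(t)=\inf_{u\in\mathbb S}F_n(u,u't).$$

**2 DEFINITION.** A sample deepest point $T_n$ is any measurably chosen maximizer of $D_n$.

The maximum is attained because $D_n$ takes finitely many values. The three results below are Nolan's, and we keep her numbering. The first two hold in every dimension. The third is the main theorem.

**1 LEMMA.** If $D(0)>\sup_{|t|>\epsilon}D(t)$ for every $\epsilon>0$, then $T_n\to0$ in probability.

For the other two results, let $P_u$ denote the law of $u'X_1$.

**2 LEMMA.** Suppose that

(i) for every $u$, the only median of $P_u$ is 0;

(ii) on an interval about 0 the laws $P_u$ have densities $p_u$, with $0<p_u(0)<\infty$, and the map $(u,a)\mapsto p_u(a)$ is continuous at each point $(u,0)$.

Then $T_n=O_p(n^{-1/2})$.

**3 LEMMA.** Let $d=1$ or $2$, and assume (i) and (ii). Let $Z$ be the centered Gaussian process on $\mathbb S$ with continuous paths and

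$$\operatorname{Cov}[Z(u),Z(v)]=P(H(u,0)\cap H(v,0))-1/4 .$$

Almost surely, the function $t\mapsto\inf_u[Z(u)-u't\,p_u(0)]$ has exactly one maximizer. Moreover,

$$\sqrt n\,T_n\ \to^{\mathcal D}\ \arg\sup_t\ \inf_u\ [Z(u)-u't\,p_u(0)].$$

## 3 DISCUSSION

(i) The model for the proof of Lemma 3 is the classical treatment of the sample median. There one evaluates the empirical distribution function just to the left and just to the right of the predicted position, and monotonicity forces the median to lie in between. In the plane we replace left and right by finitely many directions, chosen according to the limiting path. Each direction excludes an entire half plane, including points far from the origin. This is why $T_n$ need not be localized beforehand, and why Lemmas 1 and 2 play no part in the proof of Lemma 3.

(ii) Two ingredients are taken from Nolan's proof: the oddness of $Z$, and the perturbation showing that the minimizing directions cannot lie in an open semicircle. We combine them at the outset to exclude closed semicircles too; this is Property (A) below. Uniqueness then takes one line. Her analysis of the midpoint of two maximizers, the dimension count, and the argument with pairs of neighborhoods are no longer needed.

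(iii) Property (A) also has antecedents in approximation theory. By oddness, the max-min problem asks for the best uniform approximation to $Z$ among the functions $u\mapsto u't\,p_u(0)$. The perturbation is the one behind Kolmogorov's criterion, and Property (A) is a version for odd functions of the strong uniqueness theorem of Newman and Shapiro (1963). See Kroó and Pinkus (2010) for a survey, and Bartelt (1974) for reductions to finitely many points. Minsker and Shen (2024, Lemma B.1 and the proof of Theorem 2.2) use the same property in the bivariate normal case, after localization, to show that the limit criterion falls off linearly from its maximum. The simplification offered here is to apply the minimizing directions directly to $F_n$, in inequality (4).

(iv) The remaining steps are standard and are included for completeness. The depth comparison that proves Lemmas 1 and 2 is familiar from robustness theory; see Donoho and Gasko (1992) and Chen, Gao and Ren (2018). The last paragraph of the proof of Lemma 3 is the usual argument for a varying sequence of mappings, as in Billingsley (1968, Theorem 5.5).

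## 4 PROOFS

Let $\nu_n=\sqrt n(F_n-F)$, regarded as an element of the space $\ell^\infty$ of bounded functions on $\mathbb S\times\mathbb R$ with the supremum norm. Like Nolan, we use the central limit theorem for half spaces (Pollard, 1984, Theorem VII.21; van der Vaart, 1998, Section 19.2):

> For every $P$, the process $\nu_n$ converges in distribution in $\ell^\infty$ to a tight centered Gaussian process $G$. The covariance of $G$ at half spaces $H,K$ is $P(H\cap K)-P(H)P(K)$, and its paths are continuous for the pseudometric $P(H\triangle K)$.

In particular, $\Delta_n=\sup|F_n-F|$ is $O_p(n^{-1/2})$.

Under (i) and (ii), write $q_u=p_u(0)$, a positive continuous function of $u$. Since $\mathbb S$ is compact, $p_u(a)\to q_u$ uniformly in $u$ as $a\to0$. Hence

$$F(u,a)=\tfrac12-q_ua+o(a)\qquad\text{as } a\to0,\text{ uniformly in }u. \tag{1}$$

Also $q_{-u}=q_u$, because $F(u,a)+F(-u,-a)=1$ for small $a$.

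**PROOF OF LEMMA 1:** From $|D_n-D|\le\Delta_n$ and $D_n(T_n)\ge D_n(0)$ we get, for any $P$,

$$D(0)-D(T_n)\le2\Delta_n. \tag{2}$$

On the event $|T_n|>\epsilon$ the left side is at least a positive constant. The right side tends to 0 in probability. ∎

**PROOF OF LEMMA 2:** By (1) there are $c,\delta>0$ such that $F(u,a)\le\frac12-ca$ for all $u$ and $0\le a\le\delta$. Taking $u=t/|t|$ and using monotonicity gives $D(t)\le\frac12-c\min(|t|,\delta)$. As $D(0)=\frac12$, inequality (2) yields $c\min(|T_n|,\delta)\le2\Delta_n=O_p(n^{-1/2})$. ∎

**PROOF OF LEMMA 3:** Call $g\in\ell^\infty$ *regular* if it is continuous at each point $(u,0)$ and $g(-u,0)=-g(u,0)$ for all $u$. Hyperplanes through the origin are $P$-null. Therefore $P(H(v,a)\triangle H(u,0))\to0$ as $(v,a)\to(u,0)$, and $G(u,0)+G(-u,0)$ has variance 0. So $G$ is almost surely regular, and we may take $Z=G(\cdot,0)$.

Fix a regular $g$. The function

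$$m(t)=\min_u\,[g(u,0)-q_uu't]$$

is continuous and tends to $-\infty$ as $|t|\to\infty$, so it has a maximizer $\tau$. Put

$$f(u)=g(u,0)-q_uu'\tau,\qquad \mu=\min f=m(\tau),\qquad \mathcal M=\{u\in\mathbb S:f(u)=\mu\}.$$

The function $f$ is continuous and odd.

**(A) PROPERTY:** For every $h\ne0$ there is a $u\in\mathcal M$ with $u'h>0$.

PROOF of PROPERTY (A). Suppose that $u'h\le0$ throughout $\mathcal M$. Then $\mathcal M\neq\mathbb S$, so $f$ is not identically zero. By oddness, $\mu<0$ and $\mathcal M$ contains no antipodal pair. If $d=2$, the closed set $\mathcal M$ therefore misses an endpoint of the semicircle $\{u'h\le0\}$, and so lies in an arc shorter than $\pi$. Thus there is a $v$ with $u'v<0$ throughout $\mathcal M$. If $d=1$, this holds with $v=h$.

For small $\epsilon>0$ we now have

$$f(u)-\epsilon q_uu'v>\mu\qquad\text{for all }u\in\mathbb S.$$

Indeed, this holds on $\{u'v<0\}$ because $f\ge\mu$, and on the compact set $\{u'v\ge0\}$ because $f>\mu$ there. So $m(\tau+\epsilon v)>m(\tau)$, a contradiction.

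With $h$ and $u$ as in Property (A), $m(\tau+h)\le\mu-q_uu'h<\mu$. The maximizer is therefore unique, and we denote it by $\tau(g)$. The next statement is also deterministic.

**(B) PROPERTY:** Take any sequence of samples, with sizes $n$ tending to infinity, along which $\nu_n\to g$ uniformly. Then any deepest points $T_n$ of these samples satisfy $\sqrt n\,T_n\to\tau(g)$.

PROOF of PROPERTY (B). By regularity and compactness, $g(u,a)\to g(u,0)$ uniformly in $u$ as $a\to0$. Together with (1) and $F_n=F+\nu_n/\sqrt n$, this gives

$$\sqrt n\,\big[F_n(u,a/\sqrt n)-\tfrac12\big]\ \to\ g(u,0)-q_ua, \tag{3}$$

uniformly for $u\in\mathbb S$ and bounded $a$. Setting $a=u'\tau$ and taking the infimum over $u$ shows that $\sqrt n\,[D_n(\tau/\sqrt n)-\frac12]\to\mu$. On the other hand, for $u\in\mathcal M$, $\epsilon>0$ and $a=u'\tau+\epsilon$, the limit in (3) is $\mu-q_u\epsilon<\mu$. So for all large $n$,

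$$F_n\Big(u,\frac{u'\tau+\epsilon}{\sqrt n}\Big)\ <\ D_n\Big(\frac{\tau}{\sqrt n}\Big)\ \le\ D_n(T_n)\ \le\ F_n(u,u'T_n). \tag{4}$$

Since $F_n(u,\cdot)$ is nonincreasing, it follows that $u'(\sqrt n\,T_n-\tau)<\epsilon$.

By Property (A), the open sets $\{h\in\mathbb S:u'h>0\}$, $u\in\mathcal M$, cover $\mathbb S$. Compactness gives $u_1,\dots,u_r\in\mathcal M$ and $\gamma>0$ with $\max_ju_j'h\ge\gamma|h|$ for all $h\in\mathbb R^d$. Applying the preceding bound to these $r$ directions, we find that $|\sqrt n\,T_n-\tau|<\epsilon/\gamma$ for all large $n$. This proves Property (B).

It remains to pass to distributions. The point $\tau(G)$ is measurable: it lies in a compact set $K$ exactly when $\sup_Km=\sup_{\mathbb R^d}m$, and both suprema can be taken over countable sets. Fix a closed set $C\subset\mathbb R^d$, and let $B_k$ be the closure in $\ell^\infty$ of

$$\{\nu_n(\omega):\ n\ge k,\ \sqrt n\,T_n(\omega)\in C\},$$

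where $\omega$ ranges over the sample space. The sets $B_k$ decrease. By Property (B), every regular $g$ in their intersection has $\tau(g)\in C$. The portmanteau theorem (van der Vaart, 1998, Lemma 18.9), applied to $\nu_n$ and each closed set $B_k$, now gives

$$\limsup_n\mathbb P\{\sqrt n\,T_n\in C\}\ \le\ \inf_k\mathbb P\{G\in B_k\}\ =\ \mathbb P\Big\{G\in\bigcap_kB_k\Big\}\ \le\ \mathbb P\{\tau(G)\in C\}.$$

As this holds for every closed $C$, we conclude that $\sqrt n\,T_n\to^{\mathcal D}\tau(G)$. ∎

**REMARK.** The restriction $d\le2$ was used only to prove Property (A). For $d=3$, continuity and oddness no longer imply that property. Take $q_u\equiv1$ and $g(u,0)=(1-|u_3|)\cos3\phi$, where $u_3$ is the third coordinate of $u$ and $\phi$ is its longitude. The three points of the equator at which $g(u,0)=-1$ sum to zero, so $m(t)\le-1$ for every $t$. Equality holds on the whole segment $t=(0,0,s)$, $|s|\le1$. A uniqueness proof in higher dimensions must therefore use more about $Z$, and no limit law for $d\ge3$ is claimed here.
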